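# Almost global stability of a one-step tilt estimator: a necessary and sufficient gain condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The one-step tilt estimator of Benallegue, Benallegue and Chitour is known to be almost globally stable when its gains satisfy $\beta g_0\le\alpha^2$. This paper proves, for exact measurements and constant gains, that it is almost globally stable for all positive gains. The result is a case of an exact criterion for a larger family, which includes the first tilt observer of Hua, Martin and Hamel and allows a wrong value of the gravity constant. The estimator is almost globally asymptotically stable if and only if the damping of its linearization is nonnegative. On an explicit open set of full measure, every initial error converges when this condition holds, and none converges when it fails. For the original estimator with the correct gravity constant, we also enlarge the known explicit domain of attraction and show that the tilt error never exceeds its initial value when the velocity estimate is initialized at its measurement.

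## I. Introduction

A robot that keeps one point in contact with its environment behaves as an articulated pendulum. Its encoders give its shape, but not its inclination around the contact. Balance control needs this inclination, called the tilt, and it has to be recovered from an accelerometer and a gyrometer while the robot accelerates.

The estimator of [1] does this with two gains $\alpha,\beta>0$, a correction that is linear in the velocity error, and a tilt estimate that stays on the unit sphere. Theorem 1 of [1] gives almost global stability when $\beta g_0<\alpha^2$, where $g_0$ is the gravity constant. The equality case is covered in [3]. The first observer of Hua, Martin and Hamel [2] has a third gain $\kappa$, and its guarantee requires $\beta g_0\le\alpha\kappa$. Both estimators are locally stable for all positive gains, so these conditions leave open what happens to large errors under the remaining tunings. The authors of [2] point out this gap, and they avoid it by adding a quadratic term to their observer.

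This paper closes the gap without modifying the estimators. We consider a family that contains both, and in which the gravity constant $\hat g$ used by the estimator may differ from $g_0$. Let

$$\sigma:=\alpha+\kappa+\frac{\beta(g_0-\hat g)}{\alpha}. \tag{1}$$

For exact measurements and constant gains with $\alpha,\beta>0$, we prove the following.

1. Almost global asymptotic stability holds if and only if $\sigma\ge0$. The gain conditions of [1] and [2] can therefore be dropped.
2. When $\sigma\ge0$, the initial errors that fail to converge to the correct tilt form a closed submanifold of codimension two, on which an explicit determinant vanishes.
3. For the estimator of [1] with $\hat g=g_0$, an explicit unbounded set lies in the domain of attraction for all positive gains. If the initial velocity error is zero and the initial tilt error is less than $180^\circ$, the tilt error never exceeds its initial value and decays exponentially.

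Section II recalls the model. Section III gives the estimator and its error dynamics. Section IV contains the two theorems and their proofs. Section V applies them to the choice of gains, and Section VI compares them with earlier work.

## II. Problem statement

The model is that of [1]. The robot is attached to the origin of the world frame by a ball joint with unknown rotation $R_c$ and angular velocity $\omega_c$. Thus $\dot R_c=S(\omega_c)R_c$, where $S(x)y=x\times y$.

The inertial sensor has position ${}^cp_s$, orientation ${}^cR_s$ and angular velocity ${}^c\omega_s$ in the frame of the robot. The encoders provide these quantities and ${}^c\dot p_s$. In the world frame, the sensor has position $p_s=R_c\,{}^cp_s$, orientation $R_s=R_c\,{}^cR_s$ and angular velocity $\omega_s$. It measures

$$y_a=R_s^T(g_0e_z+\ddot p_s),\qquad y_g=R_s^T\omega_s,$$

where $e_z$ is the upward unit vector and $g_0>0$. All measurements are assumed exact. The goal is to estimate the tilt $R_c^Te_z$.

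## III. State estimator

### A. State definition

Set

$$y_1=R_c^T\omega_c,\qquad x_1=-R_c^T\dot p_s,\qquad x_2=R_c^Te_z\in\mathbb S^2 .$$

The first two vectors are available, since $y_1={}^cR_sy_g-{}^c\omega_s$ and $x_1=S({}^cp_s)y_1-{}^c\dot p_s$. Differentiation gives

$$\dot x_1=-S(y_1)x_1+g_0x_2-{}^cR_sy_a,\qquad \dot x_2=-S(y_1)x_2 .$$

### B. State-observer and error dynamics

Let $\tilde x_i=x_i-\hat x_i$. We study the observer

$$\begin{cases}
\dot{\hat x}_1=-S(y_1)\hat x_1+\hat g\,\hat x_2-{}^cR_sy_a+\alpha\tilde x_1-\kappa S^2(\hat x_2)\tilde x_1,\\[2pt]
\dot{\hat x}_2=-S\big(y_1-\beta S(\hat x_2)\tilde x_1\big)\hat x_2,
\end{cases}\tag{2}$$

with $\hat x_2(0)\in\mathbb S^2$, $\alpha,\beta>0$ and $\kappa,\hat g\in\mathbb R$. Up to sign conventions, it contains three known estimators:

- $\kappa=0$, $\hat g=g_0$ gives the estimator of [1];
- $\kappa>0$, $\hat g=g_0$ gives the $\gamma$-Observer 1 of [2], with $(k_1^v,k_2^v,k_1^r)=(\alpha,\kappa,\beta)$;
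- $\kappa=\hat g=0$ gives the first-order two-step estimator of [3].

As in [1], [2], the rotated errors $z_i=R_c\tilde x_i$ satisfy an autonomous equation:

$$\begin{cases}
\dot z_1=-\alpha z_1+\kappa S^2(e_z-z_2)z_1+\hat g z_2+(g_0-\hat g)e_z,\\[2pt]
\dot z_2=\beta S^2(e_z-z_2)z_1 .
\end{cases}\tag{3}$$

The state $\xi=(z_1,z_2)$ belongs to the five-dimensional manifold $\Upsilon=\mathbb R^3\times\{z:\ e_z-z\in\mathbb S^2\}$.

### C. Normalized error dynamics

Put $\nu=\sqrt{\beta g_0}$ and

$$u=e_z-z_2,\quad \zeta=\frac{\beta z_1+\kappa u}{\nu},\quad a=\frac{\alpha}{\nu},\quad k=\frac{\beta\hat g-\alpha\kappa}{\nu^2},\quad b=\frac{1-k}{a},\quad d=a+b=\frac{\sigma}{\nu}.$$

A prime denotes the derivative with respect to $\tau=\nu t$. With $P_u=I-uu^T=-S^2(u)$, system (3) becomes

$$\zeta'=-a\zeta+e_z-ku,\qquad u'=P_u\zeta . \tag{4}$$

The vector $w=e_z-a\zeta$ satisfies

$$w'=-a(w-ku). \tag{5}$$

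Since $\|u\|=1$, all solutions exist on $\mathbb R$ and are bounded in forward time.

We use the vector $v=u'=P_u\zeta$ and the scalars

$$q=1-e_z^Tu\in[0,2],\qquad p=q'=-e_z^Tv,\qquad n=\|v\|^2,\qquad s=\zeta^Tu-b,\qquad X=as .$$

Because $p=-v^TP_ue_z$ and $\|P_ue_z\|^2=q(2-q)$, we have

$$p^2\le nq(2-q). \tag{6}$$

Differentiating $s$, and then $v=\zeta-(s+b)u$, gives

$$s'=n-q-X,\qquad v'=-(d+s)v+P_ue_z-nu . \tag{7}$$

It follows that

$$p'=-(d+s)p-q(2-q)+(1-q)n,\qquad n'=-2(d+s)n-2p . \tag{8}$$

So $u$ moves as a spherical pendulum with damping $d+s$, and its energy satisfies

$$K:=\frac n2+q,\qquad aK'=-(ad+X)\,n . \tag{9}$$

The difficulty is that this damping can be negative.

## IV. Stability analysis

### A. Asymptotic stability

An equilibrium is *almost globally asymptotically stable* if it is Lyapunov stable and attracts an open dense set of full measure. Define

$$\xi_+=\Big(\frac{g_0-\hat g}{\alpha}e_z,\;0\Big),\qquad \xi_-=\Big(\frac{g_0+\hat g}{\alpha}e_z,\;2e_z\Big),\qquad \Upsilon_0=\{\xi\in\Upsilon:\ \det(e_z,z_1,z_2)\ne0\}.$$

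At $\xi_+$ the tilt estimate is exact, and $\xi_+$ is the origin when $\hat g=g_0$. The set $\Upsilon_0$ is open and dense, and it has full measure.

**Theorem 1.** *Let $\alpha,\beta,g_0>0$ and $\kappa,\hat g\in\mathbb R$, and let $\sigma$ be given by (1). System (3) has the following properties.*

1. *Its equilibria are $\xi_+$ and $\xi_-$. The point $\xi_-$ is a hyperbolic saddle. The point $\xi_+$ is locally exponentially stable if and only if $\sigma>0$.*
2. *If $\sigma\ge0$, then $\xi_+$ is locally asymptotically stable, and every trajectory converges to $\xi_+$ or to $\xi_-$.*
3. *If $\sigma\ge0$, the complement of the domain of attraction of $\xi_+$ is a closed embedded submanifold of dimension three, disjoint from $\Upsilon_0$.*
4. *If $\sigma<0$, then $\xi_+$ is unstable, and for every initial condition in $\Upsilon_0$ the tilt error $z_2(t)$ has no limit.*

*In particular, $\xi_+$ is almost globally asymptotically stable if and only if $\sigma\ge0$. This holds for all $\alpha,\beta>0$ when $\hat g=g_0$ and $\kappa\ge0$.*

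The proof uses a monotone function that is only needed on the set $\mathcal A$ of points whose trajectory is bounded on all of $\mathbb R$. Along such a trajectory, (5) gives

$$w(\tau)=ak\int_{-\infty}^{\tau}e^{-a(\tau-r)}u(r)\,dr,\qquad\text{hence}\qquad \|w\|\le|k| . \tag{10}$$

Thus $\mathcal A$ consists of the points whose whole trajectory stays in $\{\|w\|\le|k|\}$. It is compact and invariant, and it contains the forward limit set of every trajectory. By (10), a trajectory in $\mathcal A$ along which $u$ is constant is an equilibrium.

At an equilibrium of (4), $a\zeta=e_z-ku$ and $P_u\zeta=0$. Hence $P_ue_z=0$ and $u=\pm e_z$. These two points are $\xi_\pm$.

**Lemma 1.** *If $d\ge0$, there is a continuous function $\Lambda:\mathcal A\to(-\infty,+\infty]$ that is nondecreasing along trajectories, is constant only along equilibria, and satisfies $\Lambda(\xi_-)<\Lambda(\xi_+)$.*

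*Proof.* If $k<0$, take $\Lambda=(e_z-w)^Tu+\|w\|^2/(2k)$. Equations (4) and (5) give

$$\Lambda'=a\|u'\|^2+\frac{\|w'\|^2}{a|k|},\qquad \Lambda(\xi_\pm)=\pm1-\frac k2,$$

which proves this case. From now on $k\ge0$.

*Step 1: two inequalities on $\mathcal A$.* For $i=0,1,2$, define

$$W_i=1+\frac{(2-i-q)s-p-dq}{a}.$$

Then $W_0-W_1=W_1-W_2=X/a^2$. By (7) and (8),

$$aW_0'=n-X(2-q),\qquad aW_1'=q-X(1-q),\qquad aW_2'=-n+q(2+X). \tag{11}$$

Using $\zeta=v+(s+b)u$ and $ab=1-k$, we find

$$k-w^Tu=X+q,\qquad k-w^Te_z=a^2(W_1-1+q).$$

Both left sides are nonnegative by (10). Hence, on $\mathcal A$,

$$X\ge-q,\qquad W_1\ge1-q . \tag{12}$$

*Step 2: definition of $\Lambda$.* The set $\{K=0\}$ is the invariant line $\{u=e_z,\ \zeta\in\mathbb Re_z\}$. Since $u$ is constant on it, it meets $\mathcal A$ only at $\xi_+$. Where $K>0$, let

$$W=\min(W_0,W_1),\qquad \Lambda_2=\frac{W_2+\sqrt{W_2^2+4K/a^2}}{2K}>0,$$

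$$\Lambda=\min(W,0)+\min\Big(\frac{\max(W,0)}{K},\ \Lambda_2\Big). \tag{13}$$

This function is locally Lipschitz. At $\xi_+$ we have $W_i=1$ and $K=0$, so $\Lambda\to+\infty$ there. Set $\Lambda(\xi_+)=+\infty$. Then $\Lambda$ is continuous on $\mathcal A$, and $\Lambda(\xi_-)<\Lambda(\xi_+)$.

If $W\le0$, then $\Lambda=W$. If $W>0$, then $\Lambda=\min(W_0/K,W_1/K,\Lambda_2)>0$. For $\lambda>0$, the inequality $\lambda\le\Lambda_2$ is equivalent to $K\lambda\le W_2+1/(a^2\lambda)$, with the same equality case. Therefore, when $W>0$,

$$K\Lambda=\min\Big(W_1+\frac{X}{a^2},\quad W_1,\quad W_1+\frac{1/\Lambda-X}{a^2}\Big). \tag{14}$$

The three entries correspond to $\Lambda=W_0/K$, $\Lambda=W_1/K$ and $\Lambda=\Lambda_2$.

*Step 3: monotonicity.* Consider a trajectory in $\mathcal A\setminus\{\xi_+\}$. A Lipschitz function of time has zero derivative almost everywhere on its zero set. So, at almost every time, $\Lambda'$ equals the derivative of each of the smooth functions $W_0,W_1,W_0/K,W_1/K,\Lambda_2$ that coincides with $\Lambda$ at that time. There are four cases.

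(a) $W\le0$. If $X\le0$, then $\Lambda=W_0$, and (11) gives $a\Lambda'\ge n$. If $X>0$, then $\Lambda=W_1\le0$. In that case $q\ge1$ by (12), and (11) gives $a\Lambda'\ge q$.

(b) $W>0$ and $X<0$. By (14), $K\Lambda=W_0$. From (9) and (11),

$$aK\Lambda'=(1-\Lambda|X|+ad\Lambda)\,n+|X|(2-q).$$

We claim that $\Lambda|X|\le1$. By (6) and the arithmetic–geometric mean inequality,

$$\frac{|p|}{a}\le\frac{|X|(2-q)}{a^2}+\frac{nq}{4|X|}.$$

Since $d\ge0$, it follows that

$$W_0\le1-\frac{|X|(2-q)}{a^2}+\frac{|p|}{a}\le1+\frac{nq}{4|X|}.$$

Now $|X|\le q$ by (12), and $q\le2$. Hence $|X|W_0\le q+n/2=K$, which is the claim. Thus $aK\Lambda'\ge|X|(2-q)$.

(c) $W>0$ and $0\le\Lambda X\le1$. By (14), $K\Lambda=W_1$, so

$$aK\Lambda'=q-X(1-q)+\Lambda(ad+X)\,n .$$

By (12), $1-q\le W_1=\Lambda(n/2+q)$. Therefore

$$aK\Lambda'\ge(1-\Lambda X)\,q+\Lambda X\,\frac n2\ge\min\Big(q,\frac n2\Big).$$

(d) $W>0$ and $\Lambda X>1$. By (14), $\Lambda=\Lambda_2$, so $K\Lambda=W_2+1/(a^2\Lambda)$. Differentiating,

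$$a\Big(K+\frac1{a^2\Lambda^2}\Big)\Lambda'=(\Lambda X-1+ad\Lambda)\,n+q(2+X)\ge2q .$$

In every case $\Lambda'\ge0$, and the inequality is strict when $n>0$ and $0<q<2$. If the trajectory is not an equilibrium, $u$ is not constant. There is then a time interval on which $u'\ne0$ and $u\ne\pm e_z$, and $\Lambda$ increases strictly on it. ∎

**Lemma 2.** *If $d\ge0$, every nonconstant trajectory in $\mathcal A$ tends to $\xi_-$ as $\tau\to-\infty$ and to $\xi_+$ as $\tau\to+\infty$.*

*Proof.* The backward and forward limit sets are nonempty, connected and invariant subsets of $\mathcal A$. Since $\Lambda$ is continuous and monotone along the trajectory, it is constant on each of them. By Lemma 1, each limit set is a single equilibrium. The value of $\Lambda$ is strictly larger on the forward one, which determines their order. ∎

*Proof of Theorem 1.* We treat the items in order. Recall that $d$ has the sign of $\sigma$.

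**1)** The equilibria were found above. Near the one with $u=\epsilon e_z$, $\epsilon=\pm1$, use as coordinates the deviation $\delta\zeta$ and the horizontal part $u_h$ of $u$. Write $\delta\zeta_z$ and $\delta\zeta_h$ for the vertical and horizontal parts of $\delta\zeta$. The linearization is

$$\delta\zeta_z'=-a\,\delta\zeta_z,\qquad \delta\zeta_h'=-a\,\delta\zeta_h-ku_h,\qquad u_h'=\delta\zeta_h-\frac{\epsilon-k}{a}u_h . \tag{15}$$

The characteristic polynomials at $\xi_+$ and $\xi_-$ are, respectively,

$$(\lambda+a)(\lambda^2+d\lambda+1)^2\qquad\text{and}\qquad(\lambda+a)\big(\lambda^2+(d-2/a)\lambda-1\big)^2 .$$

The first is Hurwitz exactly when $d>0$, and local exponential stability is equivalent to a Hurwitz linearization. The second always has three negative and two positive roots.

**2)** We first prove stability, by an argument that also covers $d=0$. Suppose $\xi_+$ is unstable. Then there are a closed ball $B$ around $\xi_+$, not containing $\xi_-$, and initial points tending to $\xi_+$ whose trajectories leave $B$. Their first exit times tend to infinity, by continuous dependence on initial conditions.

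An accumulation point $\eta\in\partial B$ of the exit points therefore has its whole backward trajectory in $B$. So $\eta\in\mathcal A$ is not an equilibrium, and its trajectory does not tend to $\xi_-$ in backward time. This contradicts Lemma 2.

Now take any trajectory. Its forward limit set is a closed invariant subset of $\mathcal A$. By Lemma 2, this set either equals $\{\xi_-\}$ or contains $\xi_+$. In the second case, stability forces convergence to $\xi_+$. Trajectories that start near $\xi_+$ stay away from $\xi_-$, so they converge to $\xi_+$.

**3)** We use the stable manifold theorem [9, Ch. 9] in the following form. Near a hyperbolic equilibrium there is a smooth graph $\Sigma_{\rm loc}$ over the stable subspace whose points converge to the equilibrium. For a small enough closed ball $B$ around the equilibrium, $\Sigma_{\rm loc}$ contains the set $\Sigma_B$ of points whose forward trajectory stays in $B$.

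Let $\Sigma$ be the set of points that converge to $\xi_-$. We first show, for any value of $d$, that

$$\Sigma\cap\Upsilon_0=\emptyset . \tag{16}$$

Let $M$ be the reflection in a plane containing $e_z$. The map $(\zeta,u)\mapsto(M\zeta,Mu)$ commutes with the flow of (4). In the coordinates of (15) it is linear and orthogonal. It thus preserves $\Sigma_B$ and commutes with the spectral projection $\pi$ onto the stable subspace.

By (15), the stable subspace consists of the pairs $(he_z+c\,u_h,\ u_h)$, where $h\in\mathbb R$, $u_h$ is horizontal and $c$ is a fixed constant. Each such pair is fixed by one of these reflections. Given $\eta\in\Sigma_B$, choose $M$ that fixes $\pi\eta$. Then $\pi M\eta=\pi\eta$. Since $\pi$ is injective on $\Sigma_B$, we get $M\eta=\eta$.

Every trajectory in $\Sigma$ enters $\Sigma_B$, so it is fixed at all times by one reflection. The vectors $e_z,\zeta,u$ are then coplanar, and so are $e_z,z_1,z_2$. This proves (16).

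Assume now $d\ge0$. By item 2, $\Sigma$ is the complement of the domain of attraction of $\xi_+$. That domain is open, so $\Sigma$ is closed.

We claim that all points of $\Sigma$ close enough to $\xi_-$ lie in $\Sigma_B$. Otherwise, the exit argument of item 2 yields a point of $\Sigma\cap\partial B$ whose backward trajectory stays in $B$. This gives a nonconstant trajectory in $\mathcal A$ that converges to $\xi_-$, contrary to Lemma 2.

Hence $\Sigma$ coincides near $\xi_-$ with the three-dimensional graph $\Sigma_{\rm loc}$. The flow carries every point of $\Sigma$ into this neighborhood, so $\Sigma$ is an embedded submanifold.

**4)** If $d<0$, the linearization at $\xi_+$ has one negative eigenvalue and four eigenvalues with positive real part. So $\xi_+$ is unstable and has a one-dimensional stable manifold. This manifold is the invariant line $\{u=e_z,\ \zeta\in\mathbb Re_z\}$, which does not meet $\Upsilon_0$.

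Suppose $z_2(t)$ has a limit. Then $u$ converges, and so does $w$ by (5). The whole state thus converges, necessarily to an equilibrium. The initial condition lies either on the line above or in $\Sigma$. By (16), it is not in $\Upsilon_0$. ∎

### B. Domain of attraction and exponential convergence

We now restrict attention to the estimator of [1], so that $k=1$, $b=0$ and $d=a$. Under the condition $\beta g_0<\alpha^2$, it is shown in [1] that the origin attracts the bounded set

$$V_c=\{\xi\in\Upsilon:\ \|\alpha z_1-g_0z_2\|^2+g_0^2\|z_2\|^2<4g_0^2\}.$$

Let $\theta(t)\in[0,\pi]$ be the angle between $x_2(t)$ and $\hat x_2(t)$, and let $\theta_0=\theta(0)$.

**Theorem 2.** *Let $\kappa=0$, $\hat g=g_0$ and $\alpha,\beta>0$.*

1. *Every trajectory that starts in the unbounded set*
$$H=\{\xi\in\Upsilon:\ \beta z_1^T(2e_z-z_2)+\alpha\|2e_z-z_2\|^2>0\}$$
*converges exponentially to the origin. If $\beta g_0\le\alpha^2$, then $V_c\subset H$.*
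2. *If $\hat x_1(0)=x_1(0)$ and $\theta_0<\pi$, then $\theta(t)\le\theta_0$ for all $t\ge0$, and $\theta(t)\to0$ exponentially.*
3. *If in addition $\beta g_0\ge\alpha^2$, then for all $t\ge0$,*
$$\tan\frac{\theta(t)}2\le\frac2{\sqrt3}\;\frac{\tan(\theta_0/2)}{\cos^{1/6}(\theta_0/2)}\;e^{-\alpha t/2}. \tag{17}$$

*Proof.* Put $\chi=2-q$ and $m=\zeta^T(e_z+u)=s\chi-p$. By (7) and (8), $m'=n-am$. Where $\chi>0$, define

$$\rho=\frac p\chi,\qquad \mu=\frac m\chi=s-\rho,\qquad E=\frac{n}{\chi^2}+\frac q\chi\ \ge\ \tan^2\frac\theta2 .$$

We have $\mu'=-a\mu+\mu\rho+n/\chi$. By (6),

$$\frac n\chi=\frac n2+\frac{nq}{2\chi}\ge\frac{n+\rho^2}2 .$$

Also $2\mu\rho+\rho^2=s^2-\mu^2$ and $\|\zeta\|^2=n+s^2$. Hence

$$\mu'\ge-a\mu-\frac{\mu^2}2+\frac{\|\zeta\|^2}2, \tag{18}$$

with equality when (6) is an equality. From (8) we also obtain

$$E'=-2(a+\mu)\frac{n}{\chi^2}. \tag{19}$$

**1)** Since $\|e_z+u\|^2=2\chi$, the set $H$ is $\{\chi>0,\ \mu>-2a\}$. For a trajectory starting in $H$, let $\underline\mu$ solve

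$$\underline\mu'=-a\underline\mu-\underline\mu^2/2,\qquad \underline\mu(0)=\min(\mu(0),0)\in(-2a,0].$$

This solution is nonpositive and tends to zero exponentially. As long as $\chi>0$, (18) gives $\mu\ge\underline\mu$, and then (19) gives $E'\le2|\underline\mu|E$.

So $E$ is bounded, and $\chi$ stays bounded away from zero for all time. The trajectory cannot converge to $\xi_-$. By Theorem 1 it converges to the origin, which is locally exponentially stable.

For the inclusion, note that $z_2$ is orthogonal to $2e_z-z_2$ and that $\|z_2\|^2+\|2e_z-z_2\|^2=4$. On $V_c$ we thus have $\|\alpha z_1-g_0z_2\|<g_0\|2e_z-z_2\|$. By the Cauchy–Schwarz inequality,

$$\alpha z_1^T(2e_z-z_2)>-g_0\|2e_z-z_2\|^2 .$$

If $\beta g_0\le\alpha^2$, this implies $\xi\in H$.

**2)** Here $\zeta(0)=0$ and $\chi(0)>0$, so $\mu(0)=0$ and the initial error lies in $H$. We get $\mu\ge0$, and (19) gives $E\le E(0)=\tan^2(\theta_0/2)$. Convergence follows from item 1.

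**3)** Now $a\le1$. The initial state is fixed by the reflection in a vertical plane containing $u(0)$, so the motion stays in that plane. Write $u=e_z\cos\vartheta+e_h\sin\vartheta$, where $e_h$ is a fixed horizontal unit vector and $|\vartheta|=\theta$. Then (6) and (18) are equalities, and (7) gives

$$\vartheta''=-(a+s)\vartheta'-\sin\vartheta .$$

The stereographic coordinate $T=\tan(\vartheta/2)$ satisfies $\rho=T\vartheta'$, and therefore

$$T''+(a+\mu)T'+T=0,\qquad T'(0)=0 . \tag{20}$$

We first bound the integral of $\mu$. By (7) and (8), the nonnegative function $L=\|\zeta\|^2/2-2\log(\chi/2)$ satisfies

$$L'=-a\|\zeta\|^2-q\mu\le-a\|\zeta\|^2 .$$

With $\ell=-\log\cos(\theta_0/2)$, we have $L(0)=4\ell$. Integrating this inequality and then the equality (18), with $\mu(0)=0$ and $\mu\ge0$, yields

$$\int_0^\infty\mu\,d\tau\le\frac1{2a}\int_0^\infty\|\zeta\|^2d\tau\le\frac{2\ell}{a^2}. \tag{21}$$

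Next let $Q=T'^2+aTT'+T^2$, so that $Q\ge\frac34T^2$. By (20),

$$Q'=-aQ-\mu T'(2T'+aT).$$

Put $\varepsilon=a^2/6\le1/6$. The quadratic form

$$\varepsilon Q+T'(2T'+aT)=(2+\varepsilon)T'^2+a(1+\varepsilon)TT'+\varepsilon T^2$$

is nonnegative. Indeed, its discriminant is $\varepsilon(6\varepsilon^2+8\varepsilon-2)<0$. Hence $Q'\le(-a+\varepsilon\mu)Q$, and (21) gives

$$Q(\tau)\le T(0)^2e^{\ell/3}e^{-a\tau}.$$

Since $a\tau=\alpha t$, this proves (17). ∎

## V. Examples

The following examples are direct consequences of the theorems and involve no simulation.

**Choice of poles.** With $\hat g=g_0$, the linearized tilt error has characteristic polynomial $\lambda^2+(\alpha+\kappa)\lambda+\beta g_0$. The condition of [2] forces real poles. The condition of [1], [3] forces a damping ratio of at least $1/2$. By Theorem 1, every stable pair of poles can be assigned, already with $\kappa=0$, while keeping almost global stability.

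For instance, $\alpha=5$, $\beta=10$, $\kappa=0$ and $g_0=9.81$ violate the earlier condition. With zero initial velocity error and $\theta_0=90^\circ$, Theorem 2 gives $\theta(t)\le90^\circ$ and $\tan(\theta(t)/2)\le1.23\,e^{-2.5t}$. The exponent is that of the linearized tilt error.

**Wrong gravity constant.** Let $\kappa=0$, and suppose that the apparent gravity $g_0$ differs from the design value $\hat g$. This happens in a lift with constant vertical acceleration. By Theorem 1, almost global stability holds exactly when

$$g_0\ge\hat g-\alpha^2/\beta .$$

So the condition $\beta\hat g\le\alpha^2$ has an exact meaning: it is necessary and sufficient for almost global stability *for every* $g_0>0$. Lightly damped tunings converge in the nominal case, but their margin is small. With $\alpha=1$ and $\beta=10$, a downward acceleration larger than $0.1\ \mathrm{m/s^2}$ prevents convergence from every initial error in $\Upsilon_0$.

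## VI. Discussion and conclusion

The closest results are Theorem 1 of [1], Section 3.3 of [3] and Proposition 1 of [2]. They rest on quadratic Lyapunov functions, and their gain conditions come from the sign requirements on those functions and their derivatives. The model and the rotated errors used here are taken from [1] and [2]. For $\hat g=g_0$, the easy case $k<0$ of Lemma 1 already falls under the condition of [2]. The new ingredient is the function (13), together with the inequalities (12) that hold along bounded complete trajectories.

Guarantees without a gain condition were previously obtained by changing the observer. Observer 2 of [2] adds a quadratic correction that makes the damping of the pendulum constant. Its pendulum energy, which corresponds to $K$, is then a Lyapunov function. Theorem 1 shows that this correction is not needed for almost global convergence of the tilt. Martin, Sarras, Hua and Hamel [4] obtain global exponential convergence by letting the gravity estimate leave the sphere.

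The two-step estimators of [3] place a linear filter in cascade with a filter on the sphere. The first-order version has only real poles, and the higher-order versions use additional states. Related estimators have been developed for humanoid robots [5], and convergence of the first-order version to one of its equilibria has been formally verified [6]. Cascades are also used with other aiding sensors [7]. In the estimator of [1] the two errors drive each other, so the cascade arguments do not apply to it.

Several tools in the proofs are classical. Lyapunov functions formed from minima and maxima of smooth functions are treated in [8]. The exit argument in item 2 of Theorem 1 is the standard one of topological dynamics, associated with Ura and Kimura; see [10].

For the family (2), Theorem 1 determines all the parameters that give almost global stability, including the non-hyperbolic boundary $\sigma=0$. The analysis covers the tilt only, and it assumes exact measurements and constant gains. The estimates of Theorem 2 are limited to $\kappa=0$ and $\hat g=g_0$. Sensor noise, gyrometer bias and time-varying gains remain to be studied.
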